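# Metropolis Algorithms Beyond 0.234: A Pathwise Proof of Bédard's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bédard described the high-dimensional behavior of the Metropolis algorithm on product targets having a few components much narrower than the rest. The narrow components keep a discrete-time limit, while the others converge to a Langevin diffusion with a modified speed measure. We give a short proof, under the original hypotheses, by constructing both limits on the same probability space as the algorithm. A diffusive component splits exactly into a time-changed Brownian motion, a drift collected on accepted downhill moves, and a small martingale, so the proof comes down to counting accepted moves. No generator, tightness criterion or central limit theorem is needed. One point of the original statement requires correction: when there are several narrow components, the limit of each has the announced acceptance rule but need not be Markovian.

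Keywords: Weak convergence, optimal scaling, Langevin diffusion, coupling, Markov chain Monte Carlo

## 1 Introduction

The efficiency of a Metropolis algorithm depends on the variance of its proposal distribution, and limit theorems are a standard guide to choosing it. Roberts, Gelman, and Gilks [12] showed that, for targets with *iid* components, each component of the accelerated chain converges to a Langevin diffusion. This diffusion is fastest when the acceptance rate is 0.234. Bédard [1] extended this to components with different scales, none of which dominates. In [2], she treated the complementary case, where finitely many narrow components affect every accept/reject decision and the optimal rate changes. The present paper gives a new proof of the main result of [2], its Theorem 1.

The proof in [2], the only earlier one we know of, compares a succession of approximate generators. Besides its own lemmas, it draws on six lemmas and propositions of [1] and on the convergence theory of [8]. Later work offers other methods for related models. Tightness and martingale problems are used in [7], and Dirichlet forms in [15], both for *iid* targets. The short symmetry argument of [5] gives limiting acceptance rates and jumping distances when no component dominates. Fast variables are averaged out through generators in [13] and [3]. The latter is the closest in subject, but works in fixed dimension with a smooth acceptance function. The closest in method is [10], which combines drift and covariance estimates, a martingale invariance principle, and the continuous dependence of a diffusion on additive noise. We borrow this last idea.

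Our simplification comes from replacing approximations by three exact facts.

1. Once normalized, the linear part of the log acceptance ratio contributed by the wide components is an *iid* standard normal sequence. It can therefore drive the limiting chain of the narrow components.
2. If one component is left out of the acceptance test, its accepted increments are still *iid* normal. They can therefore be read off a Brownian path.
3. By Gaussian integration by parts, putting that component back adds a drift on the accepted downhill moves only. By symmetry, these make up half of the accepted moves of the limiting chain.

The ingredients are classical. The conditional normality behind the first fact, and the idea of leaving out a component, are present in [12]. The second fact is Doob's optional skipping principle [6]. The third uses Stein's identity [14] and a symmetry that also appears in [2]. Our contribution is the proof obtained by combining them, which assumes no result from the optimal scaling literature.

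Section 2 sets up the model, Section 3 states the theorem, and Section 4 records what else the proof gives. A discussion follows in Section 5. The theorems are proved in Appendix A from the four lemmas of Appendix B. Appendix C contains an estimate for the converse and a counterexample to the Markov property.

## 2 The Sampling Setting

### 2.1 The Target Model

As in [2], the target density is

$$\pi(d,\mathbf x)=\prod_{j=1}^d\theta_j(d)f(\theta_j(d)x_j).\tag{1}$$

Here $f$ is a positive $C^2$ density. The function $g=\log f$ has a Lipschitz derivative, say $|g''|\le M$, and $\mathrm E[g'(X)^4]<\infty$ for $X\sim f$. We write $I=\mathrm E[g'(X)^2]>0$. Since $f'=g'f$ and $f''=(g''+g'^2)f$ are integrable, $\int f''=0$, and hence $\mathrm E[g''(X)]=-I$.

The first $n$ scaling terms are $\theta_j^2(d)=d^{\lambda_j}/K_j$, with $\lambda_1\ge\dots\ge\lambda_n$. We let $b$ be the number of these exponents equal to $\lambda_1$. The other components form $m$ groups. Group $i$ has $c_i(d)\to\infty$ members, each with $\theta_j^2(d)=d^{\gamma_i}/K_{n+i}$. All the $K_j$ are positive constants. The $c_i$ are polynomial in [2]; we only use that each $c_i(d)d^{\gamma_i-\lambda_1}$ has a limit in $[0,\infty]$. Set

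$$E_R=I\lim_{d\to\infty}\sum_{i=1}^m\frac{c_i(d)\,d^{\gamma_i-\lambda_1}}{K_{n+i}}.\tag{2}$$

The two conditions of the theorem, numbered (4) and (6) in [2], are

$$\lim_{d\to\infty}\frac{\theta_1^2(d)}{\sum_{j=1}^d\theta_j^2(d)}>0,\tag{3}$$

$$\lim_{d\to\infty}c_i(d)\,d^{\gamma_i-\lambda_1}>0\quad\text{for some }i.\tag{4}$$

Since $d^{-\lambda_1}\sum_j\theta_j^2(d)\to\sum_{j\le b}K_j^{-1}+E_R/I$, Condition (3) means $E_R<\infty$. Condition (4) means $E_R>0$.

### 2.2 The Algorithm in Standardized Form

Let $\mathbf X^{(d)}(k)$ be the Metropolis chain with proposal $N(\mathbf x,\ell^2d^{-\lambda_1}I_d)$, $\ell>0$, started from (1). Suppressing $d$, put

$$U_j(k)=\theta_jX_j^{(d)}(k),\qquad s_j=\ell\,\theta_j\,d^{-\lambda_1/2},\qquad\tau=\ell^2E_R.$$

With independent standard normal variables $\xi_j(k)$ and uniform variables $V_k$ on $(0,1)$, the algorithm reads

$$\begin{aligned}
\varepsilon_j(k)&=g(U_j(k)+s_j\xi_j(k))-g(U_j(k)),& L_k&=\sum_{j=1}^d\varepsilon_j(k),\\
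U_j(k+1)&=U_j(k)+s_j\xi_j(k)A_k,& A_k&=\mathbf 1\{V_k\le e^{L_k}\}.
\end{aligned}\tag{5}$$

These sequences are jointly stationary in $k$, and at each fixed time the $U_j(k)$ are *iid* with density $f$. When $\tau<\infty$,

$$s_1,\dots,s_b\text{ do not depend on }d,\qquad\max_{j>b}s_j\to0,\qquad I\sum_{j>b}s_j^2\to\tau.\tag{6}$$

For the middle assertion, use $\lambda_j<\lambda_1$ if $b<j\le n$. If $j$ is in group $i$, use that $c_i(d)s_j^2$ is bounded while $c_i(d)\to\infty$.

## 3 Weak Convergence Results

Let $G$ be standard normal, with distribution function $\Phi$. For $0\le\tau<\infty$, define $\psi_\tau(x)=\mathrm E[1\wedge e^{x+\sqrt\tau G-\tau/2}]$, and put $\psi_\infty=0$. For $0<\tau<\infty$, splitting on the sign of the exponent and completing the square give

$$\psi_\tau(x)=\Phi\Big(\frac{x-\tau/2}{\sqrt\tau}\Big)+e^x\,\Phi\Big(\frac{-x-\tau/2}{\sqrt\tau}\Big),\tag{7}$$

where the second term comes from negative exponents.

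Let $\mathbf W$ be the Markov chain on $\mathbf R^b$, started from $f^{\otimes b}$, that proposes independent $y_j\sim N(w_j,s_j^2)$ from the state $\mathbf w$ and accepts with probability $\psi_\tau(D(\mathbf w,\mathbf y))$, where

$$D(\mathbf w,\mathbf y)=\sum_{j\le b}\big(g(y_j)-g(w_j)\big).$$

This is the penalty method of Ceperley and Dewing [4]. Since $\psi_\tau(x)=e^x\psi_\tau(-x)$, the chain satisfies detailed balance and is stationary.

Write $\Delta=\sum_{j\le b}\varepsilon_j(0)$, whose law does not depend on $d$. The acceptance rate of $\mathbf W$ is $a_\tau=\mathrm E[\psi_\tau(\Delta)]$. Multiplying the joint density of state and proposal by $e^{D}$ interchanges its two arguments, and this interchange reverses the sign of $D$. Hence

$$\mathrm E[e^{\Delta}h(-\Delta)]=\mathrm E[h(\Delta)]\quad\text{for all measurable }h\ge0.\tag{8}$$

In particular, at $x=\Delta$ each of the two terms in (7) has mean $a_\tau/2$.

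**Theorem 1.** *In the setting of Section 2, fix a component $i^*$ with $\theta_{i^*}(d)=1$ and let $Z^{(d)}(t)=X_{i^*}^{(d)}([d^{\lambda_1}t])$. If Conditions (3) and (4) hold, then $Z^{(d)}\Rightarrow Z$ in the Skorokhod topology, where $Z(0)\sim f$ and $Z$ is as follows.*

*(a) If $i^*\le b$, then $Z(t)=W_{i^*}([t])$. Given $Z(k)=x$, the value $Z(k+1)$ results from a Metropolis step with proposal $N(x,\ell^2)$ and acceptance rule*

$$\alpha^*(\ell^2,x,y)=\mathrm E\Big[\psi_\tau\Big(g(y)-g(x)+\sum_{j\le b,\ j\ne i^*}\varepsilon_j(0)\Big)\Big].\tag{9}$$

*(b) If $i^*>b$, then $Z$ solves*

$$dZ(t)=\upsilon(\ell)^{1/2}\,dB(t)+\tfrac12\upsilon(\ell)\,g'(Z(t))\,dt,$$

*where $B$ is a standard Brownian motion and*

$$\upsilon(\ell)=\ell^2a_\tau=2\ell^2\,\mathrm E\Big[\Phi\Big(\frac{\Delta-\ell^2E_R/2}{\sqrt{\ell^2E_R}}\Big)\Big].\tag{10}$$

*Conversely, if (3) or (4) fails, then $Z^{(d)}$ does not converge to the process so described, whatever value in $(0,\infty)$ is substituted for $\tau=\ell^2E_R$.*

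**Remark 1** Formulas (9) and (10) are formulas (7) and (8) of [2]. They are defined there only for $0<E_R<\infty$, which explains the wording of the converse.

**Remark 2** For $b=1$, the limit in (a) is the Markov chain with rule $\alpha^*$, as asserted in [2]. For $b\ge2$, Theorem 1 and Remark 2 of [2] also present the limit as Markovian. That assertion is false in general (Proposition C.2), and it is the only part of the original theorem that we do not prove. Part (a) retains the rule $\alpha^*$ and identifies the law of the whole limiting path.

**Corollary 2.** *Under Conditions (3) and (4), the average acceptance rate $\mathrm E[A_0]$ converges to $\upsilon(\ell)/\ell^2$.*

## 4 Other Proposal Scalings

The proof of convergence uses the scaling terms only through (6). It therefore gives the following statement.

**Theorem 3.** *Consider the stationary chain (5) with any positive step sizes satisfying (6), where $b\ge0$ and $\tau<\infty$. If $\tau=0$, assume $\mathrm P(\Delta=0)=0$. For $i^*\le b$, the process $U_{i^*}([t])$ converges weakly to $W_{i^*}([t])$. For $i^*>b$, the process $U_{i^*}([t/s_{i^*}^2])$ converges weakly to the Langevin diffusion with speed measure $a_\tau$.*

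This allows inhomogeneous proposal variances, as in Section 4 of [2]. The case $\tau=0$ is the regime of Theorem 3 of [2]. The case $b=0$ gives $a_\tau=2\Phi(-\sqrt\tau/2)$, the limit behind the 0.234 rule of [12] and [1].

## 5 Discussion

The proof explains the form of the limit. The Brownian clock of a wide component advances at the acceptance rate $a_\tau$, and its drift accumulates at the rate $a_\tau/2$ of accepted downhill moves. The narrow components matter only through these two frequencies. To compute them, it suffices to couple the algorithm with $\mathbf W$ for a fixed number of steps, because stationarity carries the result to long time intervals. No mixing rate is required.

This time average has no counterpart in [2]. There, the other components are integrated against their stationary law, which amounts to conditioning on the present value of $X_{i^*}$ rather than on its past. Proposition C.2 shows that such a calculation need not determine the limiting process. Lemma B.3 supplies the averaging that justifies its outcome in the diffusive case.

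## Appendix A. Proofs of the Theorems

Besides textbook tools (Doob's $L^2$ inequality, Gronwall's lemma, Plancherel's theorem), we use two standard results.

* *Stein's identity* ([14], Lemma 1). If $F$ is locally absolutely continuous and $\mathrm E|F'(G)|<\infty$, then $\mathrm E[GF(G)]=\mathrm E[F'(G)]$.
* *The ergodic theorem* (see [11], Chapter 17). Suppose that a stationary Markov chain can enter any set of positive stationary measure in one step from any state. Then the time averages of a bounded function of the chain converge in $L^2$ to its mean.

We abbreviate $u_k=U_{i^*}(k)$, $\zeta_k=\xi_{i^*}(k)$, $s=s_{i^*}$ and $a=a_\tau$. Constants $C$ depend only on $f$ and $\ell$. The $\sigma$-field $\mathcal F_k$ is generated by $\mathbf U(0)$ and the variables drawn before step $k$. Finally, let

$$A_k^\circ=\mathbf 1\{V_k\le e^{L_k-\varepsilon_{i^*}(k)}\},\qquad A_k^-=A_k\mathbf 1\{L_k<0\}.$$

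Thus $A_k^\circ$ is the decision reached without component $i^*$, and $A_k^-$ indicates an accepted downhill move.

### Proof of Theorem 1

*Part (a).* Here $\theta_{i^*}=1$ forces $\lambda_1=0$ and $s=\ell$, so $Z^{(d)}(t)=u_{[t]}$. By Lemma B.2, this process coincides with $W_{i^*}([t])$ on any bounded interval with probability tending to 1. Weak convergence follows. Given $W_{i^*}(k)$, the other coordinates of $\mathbf W(k)$ are *iid* with density $f$. Averaging the acceptance probability over them and their proposals gives (9). Corollary 2 also follows from Lemma B.2, with $k=0$.

*Part (b).* Here $s\to0$ by (6). We generate the chain with the help of a Brownian motion $B$, independent of $\mathbf U(0)$ and of all other draws. Let $S_k=s^2\sum_{l<k}A_l^\circ$. At step $k$, first draw $V_k$ and the $\xi_j(k)$ with $j\ne i^*$; these determine $A_k^\circ$. If $A_k^\circ=1$, set

$$s\zeta_k=B(S_k+s^2)-B(S_k).$$

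Otherwise, draw a fresh standard normal $\zeta_k$. The increments of $B$ over the grid $s^2\mathbf N$ are *iid* $N(0,s^2)$, and nothing drawn so far involves the unused ones. Thus $\zeta_k$ is standard normal and independent of all that precedes it, so the chain has the correct law. By construction, $\sum_{k<r}s\zeta_kA_k^\circ=B(S_r)$.

Summing the identity of Lemma B.4 now gives

$$u_r=u_0+B(S_r)+s^2\sum_{k<r}g'(u_{k+1})A_k^-+\sum_{k<r}\eta_k.\tag{A.1}$$

Fix $T>0$, let $N=\lceil T/s^2\rceil$, and put $z_d(t)=u_r$ with $r=[t/s^2]$. We make four replacements in (A.1), each with an error tending to 0 in probability, uniformly in $t\le T$.

* By Lemma B.3(i), $\sup_{t\le T}|S_r-at|\to_p0$. Since $B$ is uniformly continuous on bounded intervals, $B(S_r)$ may be replaced by $B(at)$.
* By Lemma B.3(ii), $A_k^-$ may be replaced by $a/2$.
* The sum $s^2\sum_{k<r}g'(u_{k+1})$ may be replaced by $\int_0^tg'(z_d(v))\,dv$. The error is at most $2s^2\max_{k\le N}|g'(u_k)|$, whose mean is at most $2s^2\sqrt{(N+1)I}\to0$.
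* The last sum may be dropped, since Doob's inequality gives $\mathrm E\max_{r\le N}|\sum_{k<r}\eta_k|^2\le CNs^3\to0$.

Consequently,

$$z_d(t)=u_0+B(at)+\frac a2\int_0^tg'(z_d(v))\,dv+e_d(t),\qquad\sup_{t\le T}|e_d(t)|\to_p0.$$

Let $z$ solve the same equation without $e_d$. As $g'$ is Lipschitz, $z$ exists and is unique. It is the Langevin diffusion with speed measure $a$ started from $f$, so its law does not depend on $d$. By Gronwall's lemma,

$$\sup_{t\le T}|z_d(t)-z(t)|\le e^{MT/2}\sup_{t\le T}|e_d(t)|\to_p0.$$

Since $d^{\lambda_1}=\ell^2/s^2$, we have $Z^{(d)}(t)=z_d(\ell^2t)$, which proves (b).

*The converse.* Let $\tau\in\{0,\infty\}$, and suppose that $Z^{(d)}\Rightarrow Z$, where $Z$ is built from some $\tau'\in(0,\infty)$. The variable $Y=e^{x+\sqrt{\tau'}G-\tau'/2}$ has mean $e^x$ and falls on each side of 1 with positive probability. Hence $0<\mathrm E[1\wedge Y]<1\wedge e^x$, and so

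$$a_\infty<a_{\tau'}<a_0.$$

We obtain a contradiction by showing that $a_{\tau'}=a_\tau$.

Let $i^*\le b$. The pair $(u_0,u_1)=(Z^{(d)}(0),Z^{(d)}(3/2))$ converges in law to a pair whose entries differ with probability $a_{\tau'}$. By Lemma B.2 if $\tau=0$, or Lemma C.1 if $\tau=\infty$, this probability is also $a_\tau$.

Let $i^*>b$. If $\lambda_1\le0$, then $Z^{(d)}$ is constant on $[0,1)$ and cannot converge to $Z$. So $\lambda_1>0$ and $s\to0$, and we use the construction of part (b). We still have $S_{[t/s^2]}\to_pa_\tau t$, by Lemma B.3(i) if $\tau=0$ and by Lemma C.1 if $\tau=\infty$. By (B.3) with $q=1$, $\mathrm E|u_r-u_0-B(S_r)|\le Crs^2$. Taking $r=[\ell^2t/s^2]$ and letting $d\to\infty$ yields

$$\Big|\mathrm E\cos\Big(\frac{Z(t)-Z(0)}{\sqrt t}\Big)-e^{-\ell^2a_\tau/2}\Big|\le C\sqrt t.$$

As $t\downarrow0$, the equation defining $Z$ shows that $(Z(t)-Z(0))/\sqrt t\Rightarrow N(0,\ell^2a_{\tau'})$. Hence $a_{\tau'}=a_\tau$. □

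### Proof of Theorem 3

Lemmas B.1 to B.4 and the convergence of $z_d$ use the step sizes only through (6). When $b=0$, the chain $\mathbf W$ has a single state and $\Delta=0$. Positivity of $\tau$ is used twice: for $\mathrm P(\tilde L_k=0)=0$ in Lemma B.2, and for $\mathrm E[\tilde A_0^-]=a/2$ in Lemma B.3. When $\tau=0$, the first is assumed. The second then follows from (8), which gives $\mathrm E[e^\Delta;\Delta<0]=\mathrm P(\Delta>0)$. □

## Appendix B. Lemmas

### The Contribution of the Wide Components

**Lemma B.1.** *Let $\tau<\infty$. There are standard normal variables $G_k$ such that $\mathbf U(0)$ and all the $G_k$, $V_k$, $\xi_j(k)$ with $j\le b$, $k\ge0$ are independent, and for each $k$,*

$$\sum_{j>b}\varepsilon_j(k)-\big(\sqrt\tau\,G_k-\tau/2\big)\to_p0.$$

*Proof.* Let $\mathbf v=(s_jg'(U_j(k)))_{j>b}$. Let $G_k$ be the inner product of $(\xi_j(k))_{j>b}$ with $\mathbf v/|\mathbf v|$, or with a fixed unit vector if $\mathbf v=0$. Given $\mathcal F_k$, $V_k$ and $(\xi_j(k))_{j\le b}$, this variable is standard normal. It is also $\mathcal F_{k+1}$-measurable, so the independence follows by induction.

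Dropping $k$, Taylor's formula gives

$$\sum_{j>b}\varepsilon_j=|\mathbf v|\,G+\sum_{j>b}s_j^2R_j,\qquad R_j=\xi_j^2\int_0^1(1-t)\,g''(U_j+ts_j\xi_j)\,dt.$$

Both $|\mathbf v|^2$ and $\sum_{j>b}s_j^2R_j$ are sums of independent terms, with variance at most $C\sum_{j>b}s_j^4\to0$. The first has mean $I\sum_{j>b}s_j^2\to\tau$. The mean $\mathrm E[R_j]$ depends only on $s_j$, and tends to $-I/2$ as $s_j\to0$ by dominated convergence. By (6), the mean of the second sum thus tends to $-\tau/2$. Chebyshev's inequality completes the proof. □

### Coupling of the Narrow Components

For $\tau<\infty$, we realize $\mathbf W$ as follows. Start from $\mathbf W(0)=(U_j(0))_{j\le b}$. At step $k$, propose $Y_j(k)=W_j(k)+s_j\xi_j(k)$ and accept when $\tilde A_k=1$, where

$$\tilde L_k=D(\mathbf W(k),\mathbf Y(k))+\sqrt\tau\,G_k-\tau/2,\qquad\tilde A_k=\mathbf 1\{V_k\le e^{\tilde L_k}\}.$$

Put $\tilde A_k^-=\tilde A_k\mathbf 1\{\tilde L_k<0\}$. By the independence in Lemma B.1, $\mathbf W$ is the chain of Section 3, and the joint law of $(\mathbf W(k),\tilde L_k,V_k)_{k\ge0}$ does not depend on $d$.

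**Lemma B.2.** *Let $\tau<\infty$ and fix $k$. With probability tending to 1,*

$$(U_j(k))_{j\le b}=\mathbf W(k),\qquad A_k=\tilde A_k,\qquad A_k^\circ=\tilde A_k\ \ (\text{if }i^*>b),\qquad A_k^-=\tilde A_k^-\ \ (\text{if }\tau>0).$$

*Proof.* The first assertion holds for $k=0$. If it holds for $k$, then $L_k-\tilde L_k\to_p0$ by Lemma B.1. Since $\tilde L_k-\log V_k$ has a fixed law with no atom at 0, the second assertion follows. So does the third, because $\varepsilon_{i^*}(k)\to_p0$ when $i^*>b$. If $\tau>0$, then $\tilde L_k$ has no atom at 0 either, which gives the fourth. The first two assertions for $k$ imply the first for $k+1$. □

### Counting the Accepted Moves

**Lemma B.3.** *Let $i^*>b$, $T>0$ and $N=\lceil T/s^2\rceil$. Then $\mathrm E\max_{r\le N}\big|s^2\sum_{k<r}H_k\big|\to0$ in each of the following cases:*

*(i) $\tau<\infty$ and $H_k=A_k^\circ-a$;*

*(ii) $0<\tau<\infty$ and $H_k=g'(u_{k+1})(A_k^--a/2)$.*

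*Proof.* We have $\mathrm E[\tilde A_0]=a$. In case (ii), $\mathrm E[\tilde A_0^-]$ is the mean of the second term of (7) at $x=\Delta$, namely $a/2$. Each of $\tilde A_k$ and $\tilde A_k^-$ is a bounded function of $\mathbf W(k)$ (its conditional mean given $\mathcal F_k$) plus a bounded martingale difference. The ergodic theorem applies to $\mathbf W$, because its proposal density and $\psi_\tau$ are positive. Hence, as $p\to\infty$,

$$\frac1p\sum_{k<p}\tilde A_k\to a\qquad\text{and, in case (ii),}\qquad\frac1p\sum_{k<p}\tilde A_k^-\to\frac a2\qquad\text{in }L^2.$$

Write $\bar H_p=p^{-1}\sum_{k<p}H_k$. We claim that

$$\lim_{p\to\infty}\limsup_{d\to\infty}\mathrm E|\bar H_p|=0.\tag{B.1}$$

In case (i), this follows from Lemma B.2. In case (ii), we have $|g'(u_{k+1})-g'(u_0)|\le Ms\sum_{l<p}|\zeta_l|$ for $k<p$. The Cauchy–Schwarz inequality then gives

$$\mathrm E|\bar H_p|\le Mps+\sqrt I\,\Big\|\frac1p\sum_{k<p}A_k^--\frac a2\Big\|_2,$$

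and Lemma B.2 again yields (B.1).

Now cut $\sum_{k<r}H_k$ into consecutive blocks of length $p$, leaving fewer than $p$ terms over. By stationarity and the bound $\max_{k<N}H_k^2\le\sum_{k<N}H_k^2$,

$$\mathrm E\max_{r\le N}\Big|\sum_{k<r}H_k\Big|\le N\,\mathrm E|\bar H_p|+p\sqrt{N\,\mathrm E[H_0^2]}.$$

Here $\mathrm E[H_0^2]\le1+I$. Multiply by $s^2$, let $d\to\infty$, and then let $p\to\infty$. □

### One Step of a Wide Component

**Lemma B.4.** *If $s\le1$, then whatever the other step sizes,*

$$u_{k+1}-u_k=s\zeta_kA_k^\circ+s^2g'(u_{k+1})A_k^-+\eta_k,\tag{B.2}$$

*where $\mathrm E[\eta_k\mid\mathcal F_k]=0$ and $\mathrm E[\eta_k^2]\le Cs^3$. Moreover,*

$$\mathrm E\big|s\zeta_k(A_k-A_k^\circ)\big|^q\le Cs^{q+1},\qquad q=1,2.\tag{B.3}$$

*Proof.* Equation (B.2) defines the $\mathcal F_{k+1}$-measurable variable

$$\eta_k=s\zeta_k(A_k-A_k^\circ)-s^2g'(u_{k+1})A_k^-.$$

Let $\mathrm E_k$ denote expectation over $\zeta_k$ and $V_k$, given $\mathcal F_k$ and the $\xi_j(k)$ with $j\ne i^*$. Since $A_k^\circ$ does not involve $\zeta_k$, we have $\mathrm E_k[\zeta_kA_k^\circ]=0$. Next, $L_k=\Lambda(\zeta_k)$, where

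$$\Lambda(x)=g(u_k+sx)-g(u_k)+\sum_{j\ne i^*}\varepsilon_j(k).$$

The function $F=1\wedge e^\Lambda$ is locally Lipschitz. Its derivative equals $s\,g'(u_k+sx)\,e^{\Lambda(x)}\mathbf 1\{\Lambda(x)<0\}$ almost everywhere, and grows at most linearly. By Stein's identity,

$$\mathrm E_k[\zeta_kA_k]=\mathrm E_k[\zeta_kF(\zeta_k)]=\mathrm E_k[F'(\zeta_k)]=s\,\mathrm E_k[g'(u_k+s\zeta_k)A_k^-].$$

When $A_k^-=1$ we have $u_k+s\zeta_k=u_{k+1}$, so $\mathrm E_k[\eta_k]=0$.

Since $x\mapsto1\wedge e^x$ is 1-Lipschitz, the probability over $V_k$ alone that $A_k\ne A_k^\circ$ is at most

$$|\varepsilon_{i^*}(k)|\le s|\zeta_k||g'(u_k)|+Ms^2\zeta_k^2/2.$$

As $\zeta_k$ and $u_k$ are independent, (B.3) follows. Finally, $\mathrm E[\eta_k^2]\le2Cs^3+2Is^4$. □

## Appendix C. Auxiliary Results

The first result is used only for the converse. It rests on a product bound of the kind introduced by Kakutani [9].

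**Lemma C.1.** *If $\tau=\infty$, then $\mathrm E[A_0]\to0$ and $\mathrm E[A_0^\circ]\to0$.*

*Proof.* Let $\mu$ be the probability measure whose density is the squared modulus of the unitary Fourier transform of $\sqrt f$. By Plancherel's theorem,

$$\mathrm E[e^{\varepsilon_j(0)/2}]=\mathrm E\int\sqrt{f(x)f(x+s_jG)}\,dx=\rho(s_j^2),\qquad\rho(v)=\int e^{-v\omega^2/2}\mu(d\omega).$$

The function $1-\rho$ is concave, strictly increasing, and zero at 0. Hence $1-\rho(v)\ge\kappa(v\wedge1)$ with $\kappa=1-\rho(1)>0$. Since $1\wedge e^x\le e^{x/2}$, both expectations in the statement are at most

$$\prod_{j\ne i^*}\rho(s_j^2)\le\exp\Big(-\kappa\sum_{j\ne i^*}(s_j^2\wedge1)\Big).$$

As $\tau=\infty$, some group $i$, with common step size $\sigma$, has $c_i(d)\sigma^2\to\infty$. The last sum is at least $\min\{c_i(d)\sigma^2,c_i(d)\}-1$, which tends to infinity. □

The second result justifies Remark 2.

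**Proposition C.2.** *Let $f$ be standard normal, $n=b=2$, $\theta_1=\theta_2=1$, $\theta_j^2=1/d$ for $j>2$, and $\ell=2$. Then (3) and (4) hold, but the limit $W_1$ of the first component is not a Markov chain.*

*Proof.* Here $E_R=1$ and $\tau=4$. With $\boldsymbol\xi$ standard normal in $\mathbf R^2$, the probability that $\mathbf W$ rejects from the state $\mathbf w$ is

$$Q(\mathbf w)=1-\mathrm E\big[\psi_4(-2\,\mathbf w\cdot\boldsymbol\xi-2|\boldsymbol\xi|^2)\big].$$

This function is continuous. Since $\psi_4$ increases from 0 to 1, we have $Q(0,w_2)\to1/2$ as $w_2\to\infty$, whereas

$$Q(0,0)\ge1-\psi_4(0)=1-2\Phi(-1)>1/2.$$

By continuity, $Q$ is therefore not almost everywhere equal to a function of $w_1$ alone. An accepted move changes $W_1$ almost surely, so

$$\mathrm P\big(W_1(0)=W_1(1)=W_1(2)\big)=\mathrm E\big[Q(\mathbf W(0))^2\big]>\mathrm E\Big[\mathrm E\big[Q(\mathbf W(0))\mid W_1(0)\big]^2\Big].$$

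If the stationary process $W_1$ were Markovian, the probability on the left would equal the expression on the right. □

## References

[1] Bédard, M. (2007). Weak convergence of Metropolis algorithms for non-i.i.d. target distributions. *Ann. Appl. Probab.* **17**, 1222-44.

[2] Bédard, M. (2008). Optimal acceptance rates for Metropolis algorithms: moving beyond 0.234. *Stochastic Process. Appl.* **118**, 2198-222.

[3] Beskos, A., Roberts, G.O., Thiery, A.H., Pillai, N.S. (2018). Asymptotic analysis of the random walk Metropolis algorithm on ridged densities. *Ann. Appl. Probab.* **28**, 2966-3001.

[4] Ceperley, D.M., Dewing, M. (1999). The penalty method for random walks with uncertain energies. *J. Chem. Phys.* **110**, 9812-20.

[5] Dobson, P., Sanz-Serna, J.M., Zygalakis, K.C. (2026). Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586.

[6] Doob, J.L. (1936). Note on probability. *Ann. of Math.* **37**, 363-67.

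[7] Durmus, A., Le Corff, S., Moulines, E., Roberts, G.O. (2017). Optimal scaling of the random walk Metropolis algorithm under $L^p$ mean differentiability. *J. Appl. Probab.* **54**, 1233-60.

[8] Ethier, S.N., Kurtz, T.G. (1986). *Markov Processes: Characterization and Convergence.* Wiley.

[9] Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. of Math.* **49**, 214-24.

[10] Mattingly, J.C., Pillai, N.S., Stuart, A.M. (2012). Diffusion limits of the random walk Metropolis algorithm in high dimensions. *Ann. Appl. Probab.* **22**, 881-930.

[11] Meyn, S.P., Tweedie, R.L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

[12] Roberts, G.O., Gelman, A., Gilks, W.R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* **7**, 110-20.

[13] Sherlock, C., Thiery, A.H., Roberts, G.O., Rosenthal, J.S. (2015). On the efficiency of pseudo-marginal random walk Metropolis algorithms. *Ann. Statist.* **43**, 238-75.

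[14] Stein, C.M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135-51.

[15] Zanella, G., Bédard, M., Kendall, W.S. (2017). A Dirichlet form approach to MCMC optimal scaling. *Stochastic Process. Appl.* **127**, 4053-82.
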